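# SQUARE ROOT EXPANSION OF THE MINIMAL NONNEGATIVE SOLUTION OF A MATRIX POLYNOMIAL EQUATION IN STOCHASTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix polynomial equation with the sign and row sum conditions of an M/G/1-type Markov chain is considered, without any irreducibility assumption. It is shown that, if the coefficients are analytic at $\varepsilon=0$ and satisfy these conditions for small $\varepsilon>0$, then the minimal nonnegative solution is a convergent Laurent series in $\sqrt\varepsilon$. Fourth roots can occur if the row sum condition is removed. A uniform counterpart is also proved. In exact arithmetic, the $m\times m$ solution can be computed to a given entrywise relative accuracy with at most $m$ square roots and a number of other operations independent of the values of the coefficients. Every algorithm with such an operation bound needs at least $m-1$ square roots in the worst case.

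**Key words.** Matrix polynomial equation, Minimal nonnegative solution, $M$-matrix, Double Newton step, Singular perturbation, Puiseux series.

**AMS subject classifications.** 15A24, 65H10, 60J10.

## 1. Introduction.

Let $A_0,\dots,A_n$ be real $m\times m$ matrices, where $n\ge2$. Our subject is the matrix polynomial equation (MPE)

$$P(X)=\sum_{k=0}^nA_kX^k=0. \tag{1.1}$$

For an M/G/1-type Markov chain, the elementwise minimal nonnegative solution $S$ of (1.1) is the matrix of first passage probabilities [7].

Guo and Lancaster [11] accelerated Newton's method for algebraic Riccati equations by doubling the correction, and Seo, Seo, and Kim [19] did the same for (1.1). Under irreducibility hypotheses, [19, Lemma 3.2] shows that a non-simple $S$ behaves like a double root, which explains the factor 2. Indeed, if $X(\varepsilon)$ solves $P(X)=\varepsilon A_0$, then $-\varepsilon X'(\varepsilon)$ is a Newton correction at $X(\varepsilon)$. When $X(\varepsilon)-S$ has order $\varepsilon^{1/k}$, the correction must be multiplied by $k$ to remove the leading error.

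We ask which roots $\varepsilon^{1/k}$ can occur when all the coefficients vary analytically and irreducibility is lost in the limit, as in weakly coupled or slowly modulated models. Many zeros of $\det P(z)$ may then meet on the unit circle from both sides, and the Fréchet derivative at the limit solution may be zero. For symmetric Riccati equations, $k$ is unbounded: the regulator for a chain of $j$ integrators with output weight $\varepsilon$ has the stable roots of $s^{2j}=\pm\varepsilon$ as its poles.

Altman, Avrachenkov, and Núñez-Queija [2] obtained Taylor expansions for singularly perturbed quasi-birth-and-death processes under geometric ergodicity assumptions. Dendievel and Latouche [9] studied perturbations of positive recurrent fluid models. Banderier and Drmota proved that positive algebraic systems have dyadic exponents at their dominant singularity [3], and they found square root singularities for strongly connected linear catalytic systems [4]. In those generating function problems, no coefficient tends to zero at the singular point. On the computational side, Etessami, Wojtczak, and Yannakakis [10] and Stewart, Etessami, and Yannakakis [20] gave polynomial bounds for quasi-birth-and-death processes. Their bounds grow with the bit length of the coefficients.

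**Assumption 1.1.** The coefficients of (1.1) have the following properties.

1) $A_k\ge0$ for $k\ne1$.
2) $-A_1$ is a nonsingular $M$-matrix.
3) $\left(\sum_kA_k\right)v\le0$ for some vector $v>0$.

Condition 3) holds if $-\sum_kA_k$ is a nonsingular or an irreducible singular $M$-matrix, which is the existence condition used in [19].

Our main result, Theorem 4.1, states that only $\sqrt\varepsilon$ occurs under Assumption 1.1, at every order of the expansion. Nothing is assumed about the classes or the drifts of the limit chain. Theorems 5.3 and 5.4 give a form of this fact which is uniform in the coefficients. To compute $S$ to entrywise relative accuracy in a bounded number of exact operations, $m$ square roots suffice and $m-1$ are necessary. To our knowledge, these results are new.

We use the following known facts.

**Theorem 1.2.** [6, 14] *Let $L$ be a nonsingular $M$-matrix of order $N\ge2$.*

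1. *Every principal submatrix of $L$ has a positive determinant and a nonnegative inverse, and $Lu>0$ for some $u>0$.*
2. *Every eigenvalue $w$ of $L$ satisfies $|\arg w|\le\pi/2-\pi/N$. In particular, $\operatorname{Re}w\ge2|w|/N$.*

Part 2 goes back to Dmitriev and Dynkin. A *Puiseux series* in $t$ will mean a convergent series in some $t^{1/k}$ with finitely many negative powers. It is *meromorphic in $t$* if one can take $k=1$.

**Theorem 1.3.** (Puiseux; Tarski and Seidenberg; see [5, 13])

1. *The roots of a monic polynomial with coefficients meromorphic in $t$ are Puiseux series in some $t^{1/k}$. The substitution $t^{1/k}\mapsto e^{2\pi i/k}t^{1/k}$ permutes them.*
2. *A condition built from real polynomial inequalities, logical connectives, and quantifiers over real variables is decided by the signs of finitely many polynomials in its free variables.*

Section 2 prepares the equation. In Section 3, we show that square roots suffice to separate the eigenvalues of $S$ from the other zeros of $\det P(z)$. The expansion is proved in Section 4, the computational results in Section 5, and examples are given in Section 6.

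Throughout, $N=mn$, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the maximum row sum norm. Eigenvalues are counted with multiplicity. In Sections 2, 3, and 5, constants in $O(\cdot)$ depend only on $m$ and $n$ unless stated otherwise.

## 2. Factorization and discounting for an MPE.

A vector $v$ as in Assumption 1.1 can be found by Fourier–Motzkin elimination, with a bounded number of arithmetic operations and comparisons. Replace $A_k$ by $-\operatorname{diag}(v)^{-1}A_1^{-1}A_k\operatorname{diag}(v)$. This changes the solutions by a diagonal similarity and gives the *normalized* equation

$$X=F(X):=\sum_{k\ne1}A_kX^k,\qquad F(I)\mathbf 1\le\mathbf 1. \tag{2.1}$$

The iterates $F^i(0)$ are substochastic and increase to $S$. We call (2.1) *strict* if $F(I)\mathbf 1<\mathbf 1$. The first lemma is the usual canonical factorization [7].

**Lemma 2.1.** *If (2.1) is strict, then $\rho(S)<1$, and there is a nonnegative matrix $T$ of order $N-m$ with $\rho(T)<1$ such that*

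$$\det P(z)=c\det(zI-S)\det(I-zT),\qquad c\ne0.$$

*Proof.* We have $S\mathbf 1\le F(I)\mathbf 1<\mathbf 1$. Put $U_j=\sum_{k>j,\,k\ne1}A_kS^{k-1-j}\ge0$. Then

$$-P(z)=\Big(I-\sum_{j=0}^{n-1}U_jz^j\Big)(zI-S).$$

At $z=1$, this gives $(I-\sum_jU_j)(\mathbf 1-S\mathbf 1)>0$, so $\rho(\sum_jU_j)<1$. Hence the first factor is nonsingular for $|z|\le1$. Its determinant is $\det(I-U_0)\det(I-zT)$, where $T$ is the block companion matrix formed from the nonnegative matrices $(I-U_0)^{-1}U_j$, $1\le j<n$. □

For $0<\delta<1$, let $S^{[\delta]}$ be the minimal nonnegative solution of the strict equation $X=(1-\delta)F(X)$. The next estimate is of the type proved in [20, Theorem 2]. We include a proof of the form that we need.

**Lemma 2.2.** *There is an integer $\ell=\ell(m,n)$ with the following property. If $0<p\le1/2$ is a lower bound for the positive entries of the coefficients in (2.1), then*

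$$(1-p^{-\ell}\delta^{1/\ell})S\le S^{[\delta]}\le S.$$

*Proof.* The zero pattern of $F^i(0)$ is constant for $i\ge m^2$. Hence the positive entries of $S$ are at least $p^{O(1)}$. Call their positions *types*.

For a type $a$, expand $S_a=F(S)_a$ into monomials in the entries of $S$ and divide by $S_a$. This gives a probability distribution on lists of at most $n$ types, whose nonzero probabilities are at least some $\alpha=p^{O(1)}$. Use it as the offspring distribution of a branching process. The tree with root $a$ has height less than $i$ with probability $F^i(0)_a/S_a$, so it is almost surely finite. Mark each vertex independently with probability $\delta$. The same iteration for $(1-\delta)F$ shows that

$$e_a=1-S^{[\delta]}_a/S_a$$

is the probability that the tree contains a mark.

Let $\mathcal C$ be a communicating class of types. Let $\beta$ be $\delta$ plus the largest $e_b$ over the types $b\notin\mathcal C$ accessible from $\mathcal C$, with $\beta=\delta$ if there are none. We claim that

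$$\max_{\mathcal C}e\le p^{-O(1)}\sqrt\beta. \tag{2.2}$$

Suppose first that no type in $\mathcal C$ can have two children in $\mathcal C$. Then the vertices with types in $\mathcal C$ form a finite path, of expected length at most $m^2\alpha^{-m^2}$. Thus $\max_{\mathcal C}e\le nm^2\alpha^{-m^2}\beta$, and (2.2) follows because $\beta\le2$.

Otherwise, some $a_0\in\mathcal C$ has at least two children in $\mathcal C$ with probability at least $\alpha$. The mean matrix $\mathcal M$ on $\mathcal C$ has $\rho(\mathcal M)\le1$ by the extinction criterion [12, Chapter II]. Let $y$ be its left Perron vector, with largest entry 1. If $b$ is a possible child of $a$ within $\mathcal C$, then $y_b\ge\alpha y_a$ and $e_a\ge\alpha e_b$. Therefore,

$$\min y\ge\alpha^{m^2},\qquad \min_{\mathcal C}e\ge\alpha^{m^2}\max_{\mathcal C}e.$$

The inequality $1-\prod_i(1-x_i)\le\sum_ix_i-x_1x_2$ for $x_i\in[0,1]$ gives

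$$e_a\le n\beta+(\mathcal Me)_a-\mathbb 1_{a=a_0}\,\alpha\Big(\min_{\mathcal C}e\Big)^2,\qquad a\in\mathcal C.$$

Multiplying by $y_a$ and summing, we obtain $\alpha^{m^2+1}(\min_{\mathcal C}e)^2\le nm^2\beta$. This proves (2.2). Induction over the at most $m^2$ classes completes the proof. □

## 3. Analysis for the eigenvalues near the unit circle.

In this section, (2.1) is strict and $D=(7N)!$. Taking $D$th powers moves all the eigenvalues of $S$ and $T$ into a region which meets the unit circle only at 1.

**Lemma 3.1.** *Every eigenvalue $x$ of $(S\oplus T)^D$ satisfies $|1-x|\le N(1-|x|)$.*

*Proof.* The case $x=0$ is clear. Let $\lambda\ne0$ be an eigenvalue of $S\oplus T$. By Dirichlet's approximation theorem, there is $1\le d\le7N$ such that $y=\lambda^d$ has $|\arg y|<1/N$. The number $w=1-y$ is an eigenvalue of the $M$-matrix $I-(S\oplus T)^d$. If $|w|\le2/N$, Theorem 1.2 gives

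$$2(1-|y|)\ge1-|y|^2=2\operatorname{Re}w-|w|^2\ge2|w|/N.$$

If $|w|>2/N$, then $|w|\le1-|y|+1/N$ gives $|w|\le2(1-|y|)$. In both cases, $|1-y|\le N(1-|y|)$. For $j=D/d$, it follows that $|1-y^j|\le|1-y|\sum_{i<j}|y|^i\le N(1-|y|^j)$. □

As in the invariant subspace approach of Akar and Sohraby [1], we pass from the disk to a half-plane. Let $\mathcal E=\operatorname{diag}(I,\dots,I,A_n)$. Let $\mathcal A$ be the block companion matrix with identity blocks on the superdiagonal and last block row $(-A_0,\dots,-A_{n-1})$. Then $\det(z\mathcal E-\mathcal A)=\det P(z)$. Define

$$Z=(\mathcal E-\mathcal A)^{-1}\mathcal E,\qquad H=\big(Z^D+(Z-I)^D\big)^{-1}\big(Z^D-(Z-I)^D\big). \tag{3.1}$$

**Lemma 3.2.** *The matrix $H$ is well defined. Its eigenvalues are*

$$\frac{1-\lambda^D}{1+\lambda^D}\qquad\text{and}\qquad-\frac{1-\mu^D}{1+\mu^D}, \tag{3.2}$$

*where $\lambda$ and $\mu$ run through the eigenvalues of $S$ and $T$, respectively. The first $m$ satisfy $\operatorname{Re}s\ge|s|/N>0$, and the others satisfy $\operatorname{Re}s<0$. The invariant subspace for the first $m$ is the range of the block column $V$ with blocks $I,S,\dots,S^{n-1}$.*

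*Proof.* Since $\det(I-(1-z)Z)=\det P(z)/\det P(1)$, Lemma 2.1 shows that $Z$ has the eigenvalues $1/(1-\lambda)$ and $-\mu/(1-\mu)$. Hence the inverse in (3.1) exists and (3.2) holds. For $x$ as in Lemma 3.1,

$$\operatorname{Re}\frac{1-x}{1+x}=\frac{1-|x|^2}{|1+x|^2}\ge\frac{1-|x|}{|1+x|}\ge\frac1N\left|\frac{1-x}{1+x}\right|.$$

Finally, $\mathcal AV=\mathcal EVS$ gives $ZV=V(I-S)^{-1}$, and so $HV=V(I+S^D)^{-1}(I-S^D)$. □

The next lemma is the central step. For $k\ge3$, the squares of the roots of $s^k=\varepsilon$ have sum zero. We show that no such cancellation is possible among the small eigenvalues of an $M$-matrix. The proof uses the aggregation of fast states, which is familiar for finite Markov chains [8, 16].

**Lemma 3.3.** *There is $K_0=K_0(N)$ with the following property. Let $L$ be a nonsingular $M$-matrix of order $N$, and let $K\ge K_0$. Suppose that $L$ has an eigenvalue of modulus $r$ and none with modulus in $(r,Kr)$. Then its eigenvalues $w$ satisfy*

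$$\sum_{|w|\le r}w^2\ge\frac{r^2}{5}.$$

*Proof.* By scaling and a diagonal similarity, we may assume that $r=1$ and $\kappa=L\mathbf 1\ge0$. Let $k$ be the number of eigenvalues of modulus at least $K$. Suppose first that $k\ge1$, and let $\Pi$ be the modulus of their product. The sum $c_j$ of the principal minors of order $j$ is the $j$th elementary symmetric function of the eigenvalues. Thus

$$c_k=\Pi(1+O(1/K)),\qquad c_{k-1}=O(\Pi/K),\qquad c_{k+1}=O(\Pi).$$

Partition $L$, after a permutation, so that $L_{11}$ has the largest determinant among the principal submatrices of order $k$. Put

$$R=L_{11}^{-1}\ge0,\qquad L'=L_{22}-L_{21}RL_{12}.$$

All principal minors are positive, so

$$\operatorname{tr}R\le\frac{c_{k-1}}{\det L_{11}}=O(1/K),\qquad \operatorname{tr}L'\le\frac{c_{k+1}}{\det L_{11}}=O(1).$$

The matrix $L'$ has nonpositive off-diagonal entries, and $L'\mathbf 1=\kappa_2-L_{21}R\kappa_1\ge0$. Hence $\|L'\|=O(1)$. Define

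$$d=\mathbf 1-L_{21}R\mathbf 1\ge\mathbf 1,\qquad \widehat L=\operatorname{diag}(d)^{-1}L',\qquad \varrho=2+\|\widehat L\|=O(1).$$

We have $R_{ac}R_{cb}\le R_{cc}R_{ab}$. Indeed, $R_{ab}-R_{ac}R_{cb}/R_{cc}$ is zero if $c\in\{a,b\}$, and is otherwise an entry of the inverse of $L_{11}$ with row and column $c$ deleted. Therefore $R^2\le(\operatorname{tr}R)R$. For large $K$, the Neumann series now gives the entrywise bound

$$\big|(L_{11}-wI)^{-1}-R\big|\le O(1/K)\,R,\qquad|w|\le\varrho. \tag{3.3}$$

Consider the Schur complement $\Lambda(w)=L_{22}-wI-L_{21}(L_{11}-wI)^{-1}L_{12}$. By (3.3), its off-diagonal entries are those of $L'$ up to a relative error $O(1/K)$. Its row sums are

$$\Lambda(w)\mathbf 1=\kappa_2-w\mathbf 1-L_{21}(L_{11}-wI)^{-1}(\kappa_1-w\mathbf 1).$$

By (3.3), they differ from $L'\mathbf 1-wd$ by at most $O(1/K)(L'\mathbf 1+\varrho d)$. The off-diagonal entries and the row sums determine the diagonal, so

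$$\operatorname{diag}(d)^{-1}\Lambda(w)=\widehat L-wI+E(w),\qquad\|E(w)\|=O(1/K)\quad(|w|\le\varrho).$$

Since $L_{11}-wI$ is nonsingular in this disk and $K>\varrho$, the eigenvalues of $L$ with $|w|\le1$ are exactly the zeros of $\det(\widehat L-wI+E(w))$ in the disk.

On $|w|=\varrho$, we have $\|(\widehat L-wI)^{-1}\|\le1/2$. Hence

$$h(w)=\frac{\det(\widehat L-wI+E(w))}{\det(\widehat L-wI)}=1+O(1/K).$$

The residue theorem and integration by parts yield

$$\sum_{|w|\le1}w^2-\operatorname{tr}\widehat L^2=-\frac1{\pi i}\oint_{|w|=\varrho}w\log h(w)\,dw=O(1/K). \tag{3.4}$$

If $k=0$, we take $\widehat L=L$ and $E=0$, and the left side of (3.4) is zero.

In either case, the eigenvalue of modulus 1 gives

$$1\le\|\widehat L\|+O(1/K)\le2\max_a\widehat L_{aa}+O(1/K).$$

Every term of $\operatorname{tr}\widehat L^2=\sum_{a,b}\widehat L_{ab}\widehat L_{ba}$ is nonnegative. Thus $\operatorname{tr}\widehat L^2\ge1/4-O(1/K)$, and (3.4) proves the lemma. □

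Write $\det(sI-H)=\sum_ja_js^j$, with $a_{-1}=0$. Put $\sigma_0=1$ and

$$\sigma_j=\frac{\sqrt{|a_{j-1}^2-2a_ja_{j-2}|}}{|a_j|},\qquad1\le j\le N. \tag{3.5}$$

If this expression is zero or undefined, put $\sigma_j=1$.

**Lemma 3.4.** *There is $C=C(N)\ge1$ such that every eigenvalue $s$ of $H$ satisfies*

$$C^{-1}\sigma_j\le|s|\le C\sigma_j \tag{3.6}$$

*for some $j\in\{0,\dots,N\}$.*

*Proof.* Let $L=I-(S\oplus T)^D$. By (3.2), its eigenvalues $w=1-x$ correspond to the eigenvalues $s=\pm w/(2-w)$ of $H$. If $|1+x|<1$, then $|1-x|>1$, and Lemma 3.1 gives $|1+x|\ge1-|x|\ge1/N$. Thus, in all cases, $|w|/2\le|s|\le N|w|$.

Fix a large $K=K(N)$ and an eigenvalue $w_0$ of $L$. If $|w_0|\ge K^{-N}$, take $j=0$. Otherwise, go through the moduli of the eigenvalues in increasing order, starting at $|w_0|$. We find a modulus $r$ with

$$|w_0|\le r\le K^{N-1}|w_0|<1/K$$

such that no modulus lies in $(r,Kr)$. Call the eigenvalues with $|w|\le r$, and the corresponding $s$, *small*, and let $j$ be their number. They satisfy $|s|\le r$ and $s^2=w^2/4+O(r^2/K)$. By Lemma 3.3,

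$$r^2/20-O(r^2/K)\le\sum_{\rm small}s^2\le Nr^2.$$

The remaining eigenvalues have $|s|\ge Kr/2$. As a polynomial in $u$, $\det(ruI-H)$ is a nonzero multiple of

$$\prod_{\rm small}(u-s/r)\prod_{\rm other}(1-ru/s).$$

The coefficients of this polynomial differ from those of its first product by $O(1/K)$. Hence $a_j\ne0$, and Newton's identity for the second power sum gives

$$\frac{a_{j-1}^2-2a_ja_{j-2}}{a_j^2}=\sum_{\rm small}s^2+O(r^2/K).$$

For large $K$, we obtain $r/5\le\sigma_j\le Nr$, which proves (3.6). □

Call $J\subseteq\{0,\dots,N\}$ *admissible* if every eigenvalue of $H$ with positive real part satisfies (3.6) for some $j\in J$. The whole index set is admissible, and so is some set with at most $m$ elements.

For $j\in J$, let $\tau_j$ be the first of $\sigma_j,2\sigma_j,\dots,(m+1)\sigma_j$ which is not an eigenvalue of $H$. We use a product of the kind found in Newman's approximation [17]:

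$$g(s)=\prod_{j\in J}\frac{\tau_j+s}{\tau_j-s},\qquad\Theta=C_m(g(H)). \tag{3.7}$$

Here $C_m(\cdot)$ is the compound matrix of all $m\times m$ minors, in lexicographic order.

**Theorem 3.5.** *There is $q=q(N)<1$ such that, for every strict equation and every admissible $J$, the matrix $\Theta$ has a simple eigenvalue $\vartheta\ne0$, and all its other eigenvalues have modulus at most $q|\vartheta|$. A nonzero column of $\operatorname{adj}(\vartheta I-\Theta)$ has a nonzero first entry. After division by that entry, the column contains all the entries of $S$, in fixed positions and with fixed signs.*

*Proof.* We have

$$\left|\frac{\tau+s}{\tau-s}\right|^2=1+\frac{4\tau\operatorname{Re}s}{|\tau-s|^2}.$$

Thus $|g(s)|<1$ at the eigenvalues with $\operatorname{Re}s<0$. At the other $m$ eigenvalues, every factor has modulus greater than 1. For the index $j$ in (3.6), Lemma 3.2 and $m+1\le N$ give

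$$\frac{4\tau_j\operatorname{Re}s}{|\tau_j-s|^2}\ge\frac{4\tau_j|s|}{N(\tau_j+|s|)^2}\ge\frac1{CN^2}.$$

Hence $|g(s)|\ge1/q$ at these $m$ eigenvalues, where $q=(1+1/(CN^2))^{-1/2}$.

The eigenvalues of $\Theta$ are the products of $m$ eigenvalues of $g(H)$, which proves the first assertion. By Lemma 3.2 and the Cauchy–Binet formula, $C_m(V)$ is an eigenvector for $\vartheta$. Since $\vartheta$ is simple, the adjugate is nonzero and its columns are multiples of $C_m(V)$. The first minor of $V$ is 1. The minor obtained by omitting row $b\le m$ and adding row $m+a$ is $(-1)^{m-b}S_{ab}$. □

## 4. The square root expansion.

**Theorem 4.1.** *Let $A_0(\varepsilon),\dots,A_n(\varepsilon)$ be real analytic at $0$ and satisfy Assumption 1.1 for all sufficiently small $\varepsilon>0$. Then, for small $\varepsilon>0$, the minimal nonnegative solution is given by a convergent series*

$$S(\varepsilon)=\sum_{j\ge j_0}S_j\,\varepsilon^{j/2},\qquad j_0\in\mathbb Z. \tag{4.1}$$

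*If $v$ in Assumption 1.1 can be chosen independently of $\varepsilon$, then one can take $j_0=0$.*

*Proof.* A real Puiseux series has constant sign for small $\varepsilon>0$. Hence the comparisons in the normalization of Section 2 have the same outcomes for all small $\varepsilon$. The vector $v$ and the normalized coefficients are therefore meromorphic in $\varepsilon$, and it suffices to treat (2.1).

Suppose first that the equation is strict for small $\varepsilon>0$. Put $t=\sqrt\varepsilon$ and $J=\{0,\dots,N\}$. The matrix $H$ and the numbers $\sigma_j^2$ are meromorphic in $\varepsilon$. Thus $\sigma_j$, $\tau_j$, and $\Theta$ are meromorphic in $t$.

The eigenvalues of $\Theta$ are Puiseux series $\vartheta_1,\vartheta_2,\dots$ in some $t^{1/k}$. By Theorem 3.5, we can number them so that

$$\lim_{t\downarrow0}|\vartheta_i(t)/\vartheta_1(t)|\le q<1,\qquad i\ge2.$$

The substitution $t^{1/k}\mapsto e^{2\pi i/k}t^{1/k}$ permutes these series and preserves the modulus of each leading term. It must therefore fix $\vartheta_1$. Hence $\vartheta_1$ is meromorphic in $t$, and so is $S$ by Theorem 3.5.

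Now consider the general case. Each entry of $S(\varepsilon)$ is a Puiseux series. To see this, note that being an entry of the minimal nonnegative solution is a condition of the kind in Theorem 1.3(2). It singles out one real number, so that number is a root of one of the describing polynomials which is not identically zero. These roots are Puiseux series, and the sign conditions are eventually constant along each real one.

Choose an integer $c\ge1$ such that all positive coefficient entries are at least $\varepsilon^c$ for small $\varepsilon$. For an integer $h\ge1$, Lemma 2.2 gives

$$\big\|S(\varepsilon)-S^{[\varepsilon^h]}(\varepsilon)\big\|\le\varepsilon^{h/\ell-c\ell}.$$

By the strict case, the second matrix has only exponents in $\frac12\mathbb Z$. A term of $S(\varepsilon)$ with an exponent $\gamma\notin\frac12\mathbb Z$ would remain in the difference. This is impossible when $h/\ell-c\ell>\gamma$, and (4.1) follows.

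Finally, $S(\varepsilon)v\le v$, so $S(\varepsilon)$ is bounded when $v$ is constant. □

In particular, any rational function of $S$ and the coefficients which is defined and nonzero along the family is asymptotic to $c\varepsilon^{j/2}$ for some $c\ne0$ and $j\in\mathbb Z$. We also recover the factor 2 without irreducibility.

**Corollary 4.2.** *In Theorem 4.1, let $v$ be independent of $\varepsilon$. Then $S_0=\lim_{\varepsilon\downarrow0}S(\varepsilon)$ exists, and*

$$S(\varepsilon)-2\varepsilon S'(\varepsilon)=S_0+O(\varepsilon),\qquad2S(\varepsilon/4)-S(\varepsilon)=S_0+O(\varepsilon).$$

*In particular, let $P$ be a fixed polynomial satisfying Assumption 1.1, and let $X=X(\varepsilon)$ be the minimal nonnegative solution of $P(X)=\varepsilon A_0$. Whenever the Fréchet derivative $P'_X$ is invertible,*

$$X-2P_X'^{-1}(P(X))=S+O(\varepsilon).$$

*Proof.* The first assertions follow from (4.1). As $\varepsilon\downarrow0$, $X(\varepsilon)$ increases to a nonnegative solution bounded by $S$, hence to $S$. Differentiation gives $P'_X(\varepsilon X')=\varepsilon A_0=P(X)$. □

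**Remark 4.3.** The expansion (4.1) also holds for the minimal nonnegative solution of

$$XM_{21}X+M_{11}X+XM_{22}+M_{12}=0,$$

where $M=(M_{ij})$ is analytic at $0$ and, for small $\varepsilon>0$, is a $Z$-matrix with $Mv\ge0$ for some $v>0$. Following Ramaswami [18], take a large constant $\gamma$ and

$$A_0=\begin{bmatrix}0&-M_{12}\\0&\gamma I-M_{22}\end{bmatrix},\quad A_1=-\begin{bmatrix}M_{11}+\gamma I&0\\M_{21}&\gamma I\end{bmatrix},\quad A_2=\begin{bmatrix}\gamma I&0\\0&0\end{bmatrix}.$$

Assumption 1.1 holds, the first block column of $S$ is zero, and the second consists of $X$ and $I-(M_{22}+M_{21}X)/\gamma$.

## 5. A method with at most $m$ square roots.

An *algorithm* in this section works with exact real numbers. It may use real constants, the four arithmetic operations, comparisons, and square roots of nonnegative numbers. Logarithms have base 2.

By Theorem 3.5, it remains to evaluate polynomials at $\vartheta$. Substituting an approximation of $\vartheta$ is not enough, because the cancellation can be arbitrarily severe. The next lemma avoids this. It is a quantitative analogue of the fact that Hensel roots do not enlarge the value group of a valued field (cf. [15]).

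**Lemma 5.1.** *Fix $\nu$ and $q<1$. Let a real matrix $\Theta$ of order $\nu$ have eigenvalues $\vartheta_1\ne0$ and $|\vartheta_i|\le q|\vartheta_1|$ for $i\ge2$. Let $f$ be a real polynomial of degree less than $\nu$, and let $0<\eta\le1/4$. Then a number $c$ with*

$$|c-f(\vartheta_1)|\le\eta|f(\vartheta_1)|$$

*can be computed with $O(\log\log(1/\eta))$ operations and no square roots. The constant depends only on $\nu$ and $q$.*

*Proof.* Put $Y=f(\Theta)$, $y_i=f(\vartheta_i)$, and $\pi_i(x)=\prod_{l\ne i}(x-y_l)$. For a power of two $k$, compute the coefficients $b_j$ and $u_j$ of

$$b(x)=\operatorname{tr}\big(\Theta^k\operatorname{adj}(xI-Y)\big)=\sum_i\vartheta_i^k\pi_i(x),$$

$$u(x)=\operatorname{tr}\big(\Theta^kY\operatorname{adj}(xI-Y)\big)=\sum_i\vartheta_i^ky_i\pi_i(x).$$

For $r>0$, write $\|b\|_r=\max_j|b_j|r^j$. Among the defined nonzero quotients $c=u_j/b_j$, return one which passes the test

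$$\|u-cb\|_{|c|}\le\tfrac\eta4\,|c|\,\|b\|_{|c|}. \tag{5.1}$$

If there is none, return 0.

This rule is unchanged if $b$ and $u$ are divided by $\vartheta_1^k$, and we do so for the analysis. The triangle inequality and Jensen's formula show that $\|\pi_i\|_r$ lies within constant factors of $\prod_{l\ne i}(r+|y_l|)$. Hence, for all $r>0$,

$$\|u-y_1\pi_1\|_r+r\|b-\pi_1\|_r\le\omega(r+|y_1|)\|\pi_1\|_r,\qquad\omega=O(q^k). \tag{5.2}$$

We obtain $\omega\le\eta/100$ with $O(\log\log(1/\eta))$ squarings of $\Theta$.

By (5.2) with $r=|c|$, the quantities $\|u-cb\|_r/\|\pi_1\|_r$ and $r\|b\|_r/\|\pi_1\|_r$ differ from $|y_1-c|$ and $|c|$, respectively, by at most $\omega(|c|+|y_1|)$. Thus (5.1) implies

$$|y_1-c|\le\eta|c|/4+2\omega(|c|+|y_1|),$$

and therefore $|y_1-c|\le\eta|y_1|$. In particular, the output is 0 if $y_1=0$.

If $y_1\ne0$, take $r=|y_1|$ and an index $j$ at which $\|\pi_1\|_r$ is attained. By (5.2), $c=u_j/b_j$ is defined and $|c-y_1|\le5\omega|y_1|$. After division by $\|\pi_1\|_{|c|}$, the left side of (5.1) is at most $8\omega|y_1|$, and the right side is at least $\frac\eta4(1-8\omega)|y_1|$. So this quotient passes the test. □

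**Algorithm 5.2.** Approximation of $S$ with entrywise relative tolerance $\eta$.

1. Normalize the equation. Let $p$ be the minimum of $1/2$ and the positive coefficient entries.
2. Replace $F$ by $(1-\delta)F$, where $\delta=(\eta p^\ell/4)^\ell$.
3. Compute $H$ and the squares $\sigma_j^2$.
4. Find an admissible $J$ with $|J|\le m$, and compute $\sigma_j$ for $j\in J$.
5. Form $\Theta$. Approximate every entry of $\operatorname{adj}(\vartheta I-\Theta)$ by Lemma 5.1, with tolerance $\eta/8$.
6. Recover the solution as in Theorem 3.5, and undo the diagonal similarity.

**Theorem 5.3.** *Under Assumption 1.1 and for $0<\eta\le1/4$, Algorithm 5.2 returns $\widetilde S$ with*

$$|\widetilde S_{ab}-S_{ab}|\le\eta S_{ab}\qquad\text{for all }a,b.$$

*It uses at most $m$ square roots and at most $C_{m,n}\log\log(1/\eta)$ other operations, where $C_{m,n}$ depends only on $m$ and $n$.*

*Proof.* By Lemma 2.2, step 2 causes a relative error of at most $\eta/4$. For fixed $J$, admissibility is a condition on the $a_i$ and the $\sigma_j^2$ of the kind in Theorem 1.3(2). It can therefore be tested with a bounded number of operations and no square roots. The only square roots are the $|J|$ taken in step 4.

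Each entry of the adjugate is a computable polynomial in $\vartheta$ of degree less than $\binom Nm$. Lemma 5.1 applies by Theorem 3.5, and it identifies the zero entries exactly. The division in step 6 causes a relative error of at most $(1+\eta/8)/(1-\eta/8)-1\le\eta/3$. A diagonal similarity preserves entrywise relative errors. □

The constant produced by this proof is very large, since $\Theta$ has order $\binom{mn}{m}$. The theorem identifies the operations that are needed, and we do not propose Algorithm 5.2 for floating point computation.

**Theorem 5.4.** *Fix $m$ and $n$. Suppose that an algorithm computes $S$ with entrywise relative error at most $1/2$ for every equation satisfying Assumption 1.1, in a bounded number of operations. Then it takes at least $m-1$ square roots on some input.*

*Proof.* For $i<m$, let $L_{ii}=-L_{im}=\varepsilon_i\in(0,1)$, and let the other entries of $L$ be zero. Take

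$$P(X)=X^2-2X+I-L, \tag{5.3}$$

with zero coefficients in higher degrees. Assumption 1.1 holds with $v=\mathbf 1$. The iterates $F^i(0)$ vanish outside the diagonal and the last column. Solving for these entries gives $S_{mm}=1$, $S_{ii}=1-\sqrt{\varepsilon_i}$, and $S_{im}=\sqrt{\varepsilon_i}$.

Put $\varepsilon_i=t^{\alpha_i}$, where the $\alpha_i>0$ are linearly independent over $\mathbb Q$, and let $t\downarrow0$. Every nonzero rational function of the inputs is asymptotic to some $ct^\gamma$, with $c\ne0$ and $\gamma\in\Gamma_0=\sum_i\mathbb Z\alpha_i$.

Suppose that a field of functions has this property with exponent group $\Gamma$, and adjoin $\sqrt f$, where $f>0$ has exponent $\gamma_f$. Then every nonzero $x+y\sqrt f$ has the property with an exponent in $\Gamma+\mathbb Z\gamma_f/2$. This is clear unless the leading terms cancel, and in that case we use

$$x+y\sqrt f=\frac{x^2-y^2f}{x-y\sqrt f}.$$

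By induction, the algorithm follows the same branch for all small $t$, and each square root enlarges the exponent group by index at most 2. The outputs have the exponents $\alpha_i/2$. Thus the final group contains $\frac12\Gamma_0$, in which $\Gamma_0$ has index $2^{m-1}$. □

We have not determined whether $m-1$ square roots always suffice.

## 6. Examples.

Equation (5.3) with $\varepsilon_i=\varepsilon$ shows that the square root in Theorem 4.1 is needed. At $\varepsilon=0$, it has $S=I$ and $P'_S=0$, so for $m\ge2$ it lies outside the one-dimensional kernel setting of [19]. We give two more examples.

**Example 6.1.** A square root can appear even though the limit chain has no null recurrent class. Let $n=2$, $A_1=-I$, and

$$A_0=\begin{bmatrix}0&\varepsilon-\varepsilon^2\\0&1-\varepsilon\end{bmatrix},\qquad A_2=\begin{bmatrix}1-\varepsilon&0\\ \varepsilon&0\end{bmatrix}.$$

At $\varepsilon=0$, the level always rises in the first phase and always falls in the second, so $S_{12}=0$. For small $\varepsilon>0$, the first column of $S$ is zero, and $y=S_{12}$, $x=S_{22}$ satisfy

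$$y=\varepsilon-\varepsilon^2+(1-\varepsilon)xy,\qquad x=1-\varepsilon+\varepsilon xy.$$

Hence $y^2-(2-\varepsilon^2)y+1-\varepsilon=0$. Since $y\le1$, we get $y=1-\sqrt\varepsilon+O(\varepsilon^{3/2})$. This also shows that $S_0$ in Corollary 4.2 need not be the minimal solution of the limit equation.

**Example 6.2.** In Theorem 4.1, condition 3) of Assumption 1.1 cannot be replaced by the existence of a nonnegative solution. Let

$$-P(z)=\begin{bmatrix}z-1&-1&0\\-(\varepsilon-\varepsilon^2)z&z-1&-1\\-\varepsilon^4z&0&(\varepsilon+\varepsilon^2)z-(z-1)^2\end{bmatrix}.$$

Conditions 1) and 2) hold for $0<\varepsilon<1$. With $\varphi(z)=(z-1)^2-\varepsilon z$, we have

$$\det(-P(z))=\varepsilon^4z(z-1)-\varphi(z)^2. \tag{6.1}$$

The larger root $z_+=1+\sqrt\varepsilon+O(\varepsilon)$ of $\varphi$ is a power series in $\sqrt\varepsilon$. The leading principal minors of the $Z$-matrix $-P(z_+)$ are

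$$z_+-1,\qquad\varepsilon^2z_+,\qquad\varepsilon^4z_+(z_+-1),$$

so it is a nonsingular $M$-matrix. The equation for $X/z_+$ can thus be normalized to a strict one. Hence $S$ exists, and by Lemma 2.1 its eigenvalues are the three zeros of (6.1) in $|z|<z_+$.

At $z=z_++x\varepsilon^{7/4}$, with $x$ bounded, (6.1) equals $\varepsilon^{9/2}(1-4x^2+o(1))$. The fourth zero is therefore $z_++(\frac12+o(1))\varepsilon^{7/4}$. The four zeros have sum $4+2\varepsilon$, and we conclude that

$$\operatorname{tr}S=4+2\varepsilon-z_+-\big(\tfrac12+o(1)\big)\varepsilon^{7/4}.$$

This is not a series in $\sqrt\varepsilon$.

## REFERENCES

[1] N. Akar and K. Sohraby. An invariant subspace approach in M/G/1 and G/M/1 type Markov chains. *Comm. Statist. Stochastic Models*, 13:381–416, 1997.

[2] E. Altman, K.E. Avrachenkov, and R. Núñez-Queija. Perturbation analysis for denumerable Markov chains with application to queueing models. *Adv. Appl. Probab.*, 36:839–853, 2004.

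[3] C. Banderier and M. Drmota. Formulae and asymptotics for coefficients of algebraic functions. *Combin. Probab. Comput.*, 24:1–53, 2015.

[4] C. Banderier and M. Drmota. Combinatorics and asymptotics of positive systems of linear catalytic equations. arXiv:2605.22241, 2026.

[5] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, second edition. Springer, Berlin, 2006.

[6] A. Berman and R.J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, Philadelphia, 1994.

[7] D.A. Bini, G. Latouche, and B. Meini. *Numerical Methods for Structured Markov Chains*. Oxford University Press, Oxford, 2005.

[8] M. Coderch, A.S. Willsky, S.S. Sastry, and D.A. Castañon. Hierarchical aggregation of singularly perturbed finite state Markov processes. *Stochastics*, 8:259–289, 1983.

[9] S. Dendievel and G. Latouche. Perturbation analysis of Markov modulated fluid models. arXiv:1702.02427, 2017.

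[10] K. Etessami, D. Wojtczak, and M. Yannakakis. Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems. *Perform. Eval.*, 67:837–857, 2010.

[11] C.-H. Guo and P. Lancaster. Analysis and modification of Newton's method for algebraic Riccati equations. *Math. Comp.*, 67:1089–1105, 1998.

[12] T.E. Harris. *The Theory of Branching Processes*. Springer, Berlin, 1963.

[13] T. Kato. *Perturbation Theory for Linear Operators*, second edition. Springer, Berlin, 1976.

[14] R.B. Kellogg. On complex eigenvalues of M and P matrices. *Numer. Math.*, 19:170–175, 1972.

[15] F.-V. Kuhlmann and H. Lombardi. Construction du hensélisé d'un corps valué. *J. Algebra*, 228:624–632, 2000.

[16] C.D. Meyer. Stochastic complementation, uncoupling Markov chains, and the theory of nearly reducible systems. *SIAM Rev.*, 31:240–272, 1989.

[17] D.J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

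[18] V. Ramaswami. Matrix analytic methods for stochastic fluid flows. In *Proceedings of the 16th International Teletraffic Congress*, Elsevier, 1019–1030, 1999.

[19] S.-H. Seo, J.-H. Seo, and H.-M. Kim. A modified Newton method for a matrix polynomial equation arising in stochastic problem. *Electron. J. Linear Algebra*, 34:500–513, 2018.

[20] A. Stewart, K. Etessami, and M. Yannakakis. Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. arXiv:1302.3741, 2013.
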